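\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Sample Size Threshold for Tyler's Estimator in Low-Rank Structured Elliptical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when Tyler's $M$-estimator with a rank-$k$ plus identity structure can be defined and computed from $n$ samples in dimension $p$, a question left open for $n<p$ by Bouchard \emph{et al.} For $n<p$ the cost function is unbounded below, so only local minimizers can serve as estimators. We show that they are governed by the threshold $n_\star=(2pk-k^2)/p$, which is the dimension of the parameter manifold divided by $p$. If $n\le n_\star$, no data set admits a local minimizer. If $n\ge(1+\eps)n_\star$, if $n/p$ is bounded and away from one, and if the spikes are large compared to $p/n$, then elliptical data admit exactly one local minimizer with probability tending to one. The rank may be proportional to $n$ and no moment is assumed. For a fixed rank, the same conclusion holds down to the Baik--Ben Arous--P\'ech\'e threshold. The usual majorization-minimization algorithm converges to this minimizer with asymptotic rate $n_\star/n+o(1)$, from an explicit starting point if $n<p$ and from every starting point if $n>p$. For strong spikes, the subspace error is asymptotically $n/(n-k)$ times the Gaussian intrinsic Cram\'er-Rao bound.
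\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{yler's} $M$-estimator~\cite{T87} is a standard way to estimate the scatter matrix of heavy-tailed data, since its law is the same for all elliptical distributions~\cite{OTKP12}. Without structure it is well understood. For samples in general position, it exists and is unique when the sample size $n$ exceeds the dimension $p$, its cost function is geodesically convex, and a fixed-point iteration computes it~\cite{KT88,AMR05,FM20}.

When samples are scarce, one often assumes that the scatter matrix is a multiple of the identity plus a matrix of rank $k$. Sun, Babu and Palomar~\cite{SBP16} minimize Tyler's cost under this constraint with a majorization-minimization (MM) algorithm. Bouchard \emph{et al.}~\cite{BBGRP21} do so by Riemannian optimization on the manifold of positive semi-definite matrices of rank $k$, whose dimension is $2pk-k^2$. The constraint destroys convexity. For $n>p$, the analysis of~\cite{SBP16} only gives stationary limit points, although a single limit is observed in simulations. For $n<p$, the case that motivates the structure, \cite{BBGRP21} reports that some algorithms fail while others return good estimates, and states the tractability of the estimator as an open question.

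Later works treat neighbouring problems. Cederberg~\cite{C25} gives an algorithm for a low-rank plus diagonal structure. Lerman and Zhang~\cite{LZ24} prove local subspace recovery, in inlier--outlier models, for a variant of the MM iteration that shrinks the noise level. Xu, Wen and Feng~\cite{XWF26} analyse a single Tyler update of a pilot estimator, with a fixed number of spikes of order $p$. To our knowledge, neither existence for $n<p$ nor uniqueness for any $n$ has been established for the estimator of~\cite{SBP16,BBGRP21}. We obtain both, and the results fall into three parts.

\subsection{A threshold valid for all data}

For $n<p$ the cost is unbounded below, as happens for the likelihood of a factor model with fixed scores~\cite{AR56}. The question is thus whether it has a local minimizer. We prove that it has none, for any data set, when
\begin{equation}
n\le n_\star:=\frac{2pk-k^2}{p}
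\end{equation}
(theorem~\ref{th:det}). The threshold is close to $2k$ when $k\ll p$, and it equals the classical value $p$ when $k=p$. The proof transfers the problem to the $n$ weights given to the samples. This device appears in~\cite{ZCS16} for the unstructured estimator, and the resulting Hessian resembles the one of factor analysis~\cite{JR69}.

\subsection{Existence and uniqueness above the threshold}

Our main result (theorem~\ref{th:main}) is that $n_\star$ is sharp and that there is no spurious local minimizer above it. Let the data be elliptical, let $\sigma_k$ be the smallest spike, and let $n\to\infty$ with $n/p$ bounded and away from one. If $n\ge(1+\eps)n_\star$ and $n\sigma_k/p\to\infty$, then with probability tending to one the cost has \emph{exactly one local minimizer on the whole parameter space}. The same is true for fixed rank and fixed spikes above the Baik--Ben Arous--P\'ech\'e threshold $\sqrt{p/n}$~\cite{BBP05}.

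The weights of this minimizer recover the unknown scale of every sample. Results of this type are known for unstructured and regularized $M$-estimators~\cite{CPS15,ZCS16,RKN23}, from which we borrow the use of leave-one-out formulas. In those settings the solution is known in advance to be unique. Here the limiting equation for a single weight can have two roots. We show that second-order optimality excludes one of them, simultaneously for all candidate minimizers.

\subsection{Convergence and statistical performance}

Under the same assumptions, the MM algorithm converges linearly to the minimizer, with asymptotic rate $n_\star/n+o(1)$. For $n<p$ we give a closed-form initialization. For $n>p$ every initialization works, which accounts for the observation of~\cite{SBP16}. Finally, for strong spikes, the subspace error is asymptotically $n/(n-k)$ times the Gaussian intrinsic Cram\'er-Rao bound of~\cite{S05,BBGRP21} (corollary~\ref{cor:crb}). That bound is therefore reached when $k=o(n)$, even if $n\ll p$.

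\section{Background}

\subsection{Structured Tyler's estimator}

Let $X=[x_1\cdots x_n]\in\mathbb{C}^{p\times n}$ have nonzero columns, let $1\le k<p$, and set $\gamma=p/n$. Tyler's cost function and the parameter space are
\begin{equation*}
L(R)=n\log\det R+p\sum_{i=1}^n\log(x_i^HR^{-1}x_i),\qquad
\mathcal{S}=\{sI_p+H:\ s>0,\ H\succeq0,\ \rank H\le k\}.
\end{equation*}
Since $L$ is scale invariant, uniqueness and convergence are understood up to a positive factor. The parameter space of~\cite{BBGRP21} corresponds to $s=1$ and $\rank H=k$. Up to scale it is an open subset of $\mathcal{S}$, so its local minimizers are among ours.

To $t\in\mathbb{R}^n$ we associate the weights $w_i=e^{t_i}$, the matrix $W=\diag(w)$, and
\begin{equation*}
S_t=XWX^H,\qquad K_t=W^{1/2}KW^{1/2},\qquad K=X^HX .
\end{equation*}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K_t$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors, and let $v_{ij}$ be the $i$th entry of $v_j$. Throughout, \emph{the indices $a,a'$ range over $\{1,\dots,k\}$ and $b$ ranges over $\{k+1,\dots,n\}$}. If $\rank X>k$, we set
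\begin{equation}
\bar\lambda=\frac1{p-k}\sum_b\lambda_b,\qquad u_a=\lambda_a^{-1/2}XW^{1/2}v_a,\qquad
R_t=\bar\lambda I_p+\sum_a(\lambda_a-\bar\lambda)u_au_a^H .
\end{equation}
We call $t$ \emph{gapped} if $\lambda_k>\lambda_{k+1}>0$. If $t$ is not gapped, $R_t$ may depend on the choice of eigenvectors.

Consider the function
\begin{equation*}
F(R,t)=\log\det R+\tr(R^{-1}S_t)-\gamma\sum_it_i .
\end{equation*}
Its unique minimizer in $t$, denoted $t(R)$, is given by $w_i=\gamma/(x_i^HR^{-1}x_i)$, and $F(R,t(R))=L(R)/n+p(1-\log\gamma)$. If $\rank X>k$, its minimizers in $R\in\mathcal{S}$ are the matrices $R_t$~\cite{TB99}, and the minimum is
\begin{equation}
\Phi(t)=\sum_a\log\lambda_a+(p-k)\log\bar\lambda-\gamma\sum_it_i+p .
\end{equation}
The function $\Phi$ is invariant along the all-ones vector $\one$. The MM algorithm~\cite[algorithm 5]{SBP16} alternates the two minimizations: it maps $R$ to $R_{t(R)}$.

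\begin{definition}
A matrix $R\in\mathcal{S}$ is a fixed point if $R=R_t$ with $t=t(R)$, for some choice of eigenvectors.
\end{definition}

We finally define
\begin{equation*}
\ell_i=\sum_a|v_{ia}|^2,\qquad m_i=\sum_b\frac{\lambda_b}{\bar\lambda}|v_{ib}|^2,\qquad \psi_i=\ell_i+m_i ,
\end{equation*}
so that $\sum_i\ell_i=k$ and $\sum_im_i=p-k$. The singular value decomposition of $XW^{1/2}$ gives $w_ix_i^HR_t^{-1}x_i=\psi_i$. Hence the MM algorithm maps $t_i$ to $t_i-\log(\psi_i/\gamma)$, and fixed points are characterized by
\begin{equation}
\ell_i+m_i=\gamma,\qquad i=1,\dots,n .
\label{eq:fp}
\end{equation}

\subsection{Low-rank elliptical model and asymptotic regimes}
\label{sec:model}

From section~\ref{sec:local} on, the data are
\begin{equation*}
X=(I_p+U\Sigma U^H)^{1/2}\,Y\diag(\tau)^{1/2},
\end{equation*}
where $U^HU=I_k$, $\Sigma=\diag(\sigma_1,\dots,\sigma_k)$ with $\sigma_1\ge\dots\ge\sigma_k>0$, and $Y$ has independent standard complex Gaussian entries. The textures $\tau_i>0$ are arbitrary and may depend on $Y$. This covers every centered complex elliptical distribution with this scatter matrix and no atom at zero. We let $n\to\infty$. The quantities $p$, $k$, $\Sigma$ may depend on $n$, subject to
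\begin{equation}
p\ge\eps n,\qquad k\le(1-\eps)\min(n,p)
\label{eq:dims}
\end{equation}
for a fixed $\eps\in(0,1)$. Uniqueness will be proved in two regimes:
\begin{itemize}
\item[(S)] \emph{strong spikes:} $\omega:=n\sigma_k/p\to\infty$;
\item[(W)] \emph{weak spikes:} $k$ and $\Sigma$ are fixed, $\gamma\to\gamma_0\in(0,\infty)$ and $\sigma_k>\sqrt{\gamma_0}$.
\end{itemize}

Rescaling a sample only adds a constant to $L$, and the problem is unitarily equivariant. We may thus assume that $\tau_i=1/p$ and that $U$ consists of the first $k$ columns of $I_p$. With $G$ the first $k$ rows of $Y$ and $Z$ the remaining rows,
\begin{equation}
K=\frac1pG^H(I_k+\Sigma)G+\frac1pZ^HZ\succeq\frac1pY^HY .
\label{eq:K}
\end{equation}
In this normalization, $t=0$ gives the Gaussian maximum likelihood estimator of an oracle who knows the textures.

The letters $c,C$ denote positive constants that depend only on $\eps$, and on $k,\Sigma,\gamma_0$ in regime (W). The abbreviation w.h.p.\ means with probability tending to one. All $o(1)$ terms are uniform in the indices and weights under consideration. We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the canonical basis vectors, $\circ$ for the entrywise product, $D_h=\diag(h)$ and $\Pi=\one\one^T/n$.

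\section{Local minimizers for arbitrary data}

In this section the data are deterministic. We relate the local minimizers of $L$ to those of $\Phi$, compute the Hessian of $\Phi$, and deduce the threshold from its diagonal.

\begin{proposition}
\label{prop:transfer}
Every local minimizer $R$ of $L$ on $\mathcal{S}$ is a fixed point, and $t(R)$ is gapped if $n<p$. A fixed point $R$ with gapped $t(R)$ is a local minimizer of $L$ if and only if $t(R)$ is a local minimizer of $\Phi$.
\end{proposition}
\begin{IEEEproof}
Let $R=sI_p+H$ be a local minimizer and $t=t(R)$. For $R'\in\mathcal{S}$ near $R$,
\begin{equation}
F(R',t)\ge F(R',t(R'))\ge F(R,t),
\label{eq:major}
\end{equation}
so $R$ is a local minimizer of $F(\cdot,t)$. The gradient of this function is $\Delta=R^{-1}(R-S_t)R^{-1}$. Varying $s$ and a $p\times k$ factor of $H$ gives $\tr\Delta=0$ and $\Delta H=0$.

If $\rank H<k$, any positive semi-definite matrix of rank one can be added to $H$. Then $\Delta\succeq0$, hence $\Delta=0$ and $R=S_t=R_t$. This case requires $n\ge p$.

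If $\rank H=k$, the two conditions say that $S_t$ agrees with $R$ on the range of $H$ and that $s$ is the mean eigenvalue of $S_t$ on $\ker H$. In particular $\rank X>k$. Take unit eigenvectors $u$ and $v$ of $S_t$ in these two spaces, with eigenvalues $\lambda>s$ and $\lambda'$. Let $R'$ be obtained by replacing $u$ with $u'=u\cos\theta+ve^{\mathrm{i}\phi}\sin\theta$ in the spectral decomposition of $H$. Then
\begin{equation*}
F(R',t)-F(R,t)=(s^{-1}-\lambda^{-1})(\lambda-\lambda')\sin^2\theta ,
\end{equation*}
so $\lambda\ge\lambda'$. If $\lambda=\lambda'$, equality holds in~\eqref{eq:major}, so $t(R')=t$. Thus $|x_i^Hu'|$ is constant for small $\theta$ and all $\phi$. This forces $x_i^Hu=0$ for all $i$, which contradicts $\lambda>0$. Hence $t$ is gapped and $R=R_t$.

Now let $R$ be a fixed point with gapped $t=t(R)$, so that $F(R,t)=\Phi(t)$. The maps $R'\mapsto t(R')$ and $t'\mapsto R_{t'}$ are continuous at $R$ and $t$. The equivalence follows from $F(R',t(R'))\ge\Phi(t(R'))$ and $\Phi(t')\ge F(R_{t'},t(R_{t'}))$.
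\end{IEEEproof}

\begin{proposition}
\label{prop:hess}
At a gapped $t$, we have $\nabla\Phi=\psi-\gamma\one$ and, for $h\in\mathbb{R}^n$,
\begin{equation}
h^T\nabla^2\Phi\,h=\sum_i\psi_ih_i^2-\sum_{a,a'}|v_a^HD_hv_{a'}|^2-2\sum_{a,b}\kappa_{ab}|v_a^HD_hv_b|^2-\frac{(m^Th)^2}{p-k},
\qquad
\kappa_{ab}=\frac{\lambda_b}{\bar\lambda}\,\frac{\lambda_a-\bar\lambda}{\lambda_a-\lambda_b}.
\label{eq:hess}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Write $K_t=V\Lambda V^H$. The matrix $K_{t+\eta h}$ has the same eigenvalues as $A(\eta)=\Lambda^{1/2}V^He^{\eta D_h}V\Lambda^{1/2}$. Let $f(\lambda)=\log\lambda$ near the $\lambda_a$ and $f(\lambda)=\lambda/\bar\lambda(t)$ near the $\lambda_b$. With $\nu(\eta)=\bar\lambda(t+\eta h)/\bar\lambda(t)$,
\begin{equation*}
\Phi(t+\eta h)=\tr f(A(\eta))+(p-k)\bigl(\log\nu(\eta)-\nu(\eta)\bigr)-\eta\gamma\one^Th+\text{constant}.
\end{equation*}
As $\nu(0)=1$ and $\nu'(0)=m^Th/(p-k)$, the first two derivatives of the second term at zero are $0$ and $-(m^Th)^2/(p-k)$. By the Daleckii--Krein formula~\cite[chapter V]{B97}, those of the first term are $\psi^Th$ and
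\begin{equation*}
\sum_i\psi_ih_i^2+\sum_{j,l}f'[\lambda_j,\lambda_l]\,\lambda_j\lambda_l\,|v_j^HD_hv_l|^2,
\end{equation*}
where $f'[\cdot,\cdot]$ is the divided difference of $f'$. The coefficient $f'[\lambda_j,\lambda_l]\lambda_j\lambda_l$ equals $-1$ if $j,l\le k$, equals $0$ if $j,l>k$, and equals $-\kappa_{ab}$ if $\{j,l\}=\{a,b\}$.
\end{IEEEproof}

\begin{theorem}
\label{th:det}
Let the nonzero samples be arbitrary. If $n<p$, then $\inf_{\mathcal{S}}L=-\infty$. If $L$ has a local minimizer on $\mathcal{S}$, then
\begin{equation}
n\ge n_\star+1-k/p ,
\label{eq:necessary}
\end{equation}
and at this minimizer
\begin{equation}
(1-1/\gamma)\,\ell_i^2\le(1-\ell_i)^2,\qquad i=1,\dots,n .
\label{eq:stable}
\end{equation}
\end{theorem}
\begin{IEEEproof}
For $R=I_p+\eta x_1x_1^H/\|x_1\|^2$ we have $L(R)\le L(I_p)+(n-p)\log(1+\eta)$, which proves the first claim. Both~\eqref{eq:necessary} and~\eqref{eq:stable} are immediate if $n\ge p$, so let $n<p$. By propositions~\ref{prop:transfer} and~\ref{prop:hess} with $h=e_i$,
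\begin{equation}
\gamma\ge\ell_i^2+2\sum_{a,b}\kappa_{ab}|v_{ia}|^2|v_{ib}|^2+\frac{m_i^2}{p-k}.
\label{eq:diag}
\end{equation}
Fix $a$ and let $\mu=\lambda_a/\bar\lambda>1$. The function $\xi\mapsto\xi(\mu-1)/(\mu-\xi)$ is convex on $[0,\mu)$. Its tangent at $\xi=1$ gives $\kappa_{ab}\ge1+\frac{\mu}{\mu-1}(\lambda_b/\bar\lambda-1)$. Using $\sum_b|v_{ib}|^2=1-\ell_i$, \eqref{eq:fp} and $\gamma>1$, we get
\begin{equation*}
\sum_b\kappa_{ab}|v_{ib}|^2\ge1-\ell_i+\frac{\mu}{\mu-1}(\gamma-1)\ge\gamma-\ell_i=m_i .
\end{equation*}
Therefore
\begin{equation*}
\gamma\ge\ell_i^2+2\ell_im_i+\frac{m_i^2}{p-k}=\gamma^2-\Bigl(1-\frac1{p-k}\Bigr)m_i^2 .
\end{equation*}
In particular $\gamma\ge2\gamma\ell_i-\ell_i^2$, which is~\eqref{eq:stable}. Choosing $i$ with $m_i\le(p-k)/n$ gives $p(p-n)\le(p-k)(p-k-1)$, which is~\eqref{eq:necessary}.
\end{IEEEproof}

For example, one of the settings simulated in~\cite{BBGRP21} is $p=16$, $k=8$, $n=12$. There $n=n_\star$, so the cost has no local minimizer for any realization.

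\section{Existence and local convergence}
\label{sec:local}

We now work under the model of section~\ref{sec:model}. Section~\ref{sec:rmt} gathers two random matrix estimates. Section~\ref{sec:index} uses them to show that, near the oracle weights, the Hessian of $\Phi$ is nearly a multiple of $I_n-\Pi$.

\subsection{Random matrix estimates}
\label{sec:rmt}

For $B\subset\{1,\dots,n\}$, let $Y_B$ and $G_B$ be the corresponding column submatrices. Set $r=\lfloor(1-\eps/2)\min(n,p)\rfloor$, so that $r-k\ge cn$.

\begin{proposition}
\label{prop:gauss}
Fix $\zeta>0$. With probability at least $1-Ce^{-cn}$, we have $\|G\|\le C\sqrt n$, $\|Y\|\le C\sqrt p$, and
\begin{equation*}
Y_B^HY_B\succeq cp\,I_r\ \text{ for all } |B|=r,\qquad
G_BG_B^H\succeq c_\zeta n\,I_k\ \text{ for all } |B|\ge k+\zeta n .
\end{equation*}
If $\gamma\ge1+\eps$, then also $K\succeq cI_n$.
\end{proposition}
\begin{IEEEproof}
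The norm bounds are standard~\cite[theorem 4.4.5]{V18}. Let $A$ be a standard complex Gaussian matrix of size $N\times M$, with $M\le(1-\zeta')N$. For a unit vector $v$, $\mathbb{P}(\|Av\|\le2\delta\sqrt N)\le(4\delta^2N)^N/N!\le(4e\delta^2)^N$. A $(\delta/C)$-net of the unit sphere then gives, for the smallest singular value,
\begin{equation*}
\mathbb{P}\bigl(\|A\|\le C\sqrt N,\ s_{\min}(A)\le\delta\sqrt N\bigr)\le(3C/\delta)^{2M}(4e\delta^2)^N\le(C'\delta^{2\zeta'})^N .
\end{equation*}
We apply this to $Y_B$, $G_B^H$ and $Y$. In each case $N/n$ and $\zeta'$ are bounded below. For a small constant $\delta$ the bound is at most $4^{-n}$, which allows a union bound over $B$.
\end{IEEEproof}

On this event, \eqref{eq:K} and eigenvalue interlacing show that, at $t=0$,
\begin{equation}
c\le\lambda_r\le\lambda_{k+1}\le C,\qquad c\le\gamma\bar\lambda\le C,\qquad\lambda_k\ge c\,\omega .
\label{eq:spec}
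\end{equation}

The law of $K$ is invariant under unitary conjugation. We can thus write $K=V\Lambda V^H$ with $V$ Haar distributed and independent of $\Lambda$. We use the following inequality~\cite[corollary 17]{MM13}: if $f$ is $1$-Lipschitz for the Frobenius norm, then
\begin{equation}
\mathbb{P}(|f(V)-\mathbb{E}f(V)|\ge\eta)\le2e^{-n\eta^2/12}.
\label{eq:haar}
\end{equation}
A uniform unit vector $v$ of $\mathbb{C}^{n-1}$ has $\mathbb{E}\|v\|_4^4=2/n$. By~\eqref{eq:haar}, every unitarily invariant random vector $q\in\mathbb{C}^{n-1}$ therefore satisfies
\begin{equation}
\mathbb{P}\bigl(\|q\|_4>Cn^{-1/4}\|q\|\bigr)\le2e^{-c\sqrt n}.
\label{eq:l4}
\end{equation}

\begin{proposition}
\label{prop:haar}
Let $A=VA_0V^H$ and $B=VB_0V^H$, where $A_0,B_0$ are deterministic Hermitian matrices of norm at most one. Write $\langle A\rangle=\tr A/n$. For large $n$, with probability at least $1-n^{-3}$,
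\begin{equation}
\max_i|A_{ii}-\langle A\rangle|\le C\sqrt{\frac{\log n}n},\qquad\max_i\sum_{l\ne i}|A_{il}|^4\le\frac Cn,
\label{eq:entries}
\end{equation}
the same bounds hold for $B$, and $\Re(A\circ\bar B)-\langle A\rangle\langle B\rangle I_n$ is within $Cn^{-1/5}$ of a multiple of $\Pi$ in operator norm.
\end{proposition}
\begin{IEEEproof}
The first bound follows from~\eqref{eq:haar}. The second follows from~\eqref{eq:l4}, since the off-diagonal part of a column of $A$ is unitarily invariant.

Let $J=\Re(A\circ\bar B)$, so that $\|J\|\le1$. By permutation invariance and~\eqref{eq:haar}, $\mathbb{E}J$ is the sum of $(\langle A\rangle\langle B\rangle+O(n^{-1/2}))I_n$ and a bounded multiple of $\Pi$. It remains to bound $E=J-\mathbb{E}J$. In the spirit of~\cite{FKS89}, we split a unit vector as $h'+h''$, where $h'$ keeps the entries larger than $n^{-1/4}$ in absolute value.

By~\eqref{eq:entries} and the Cauchy--Schwarz inequality, the columns of $E$ have norm at most $C\sqrt{\log n/n}$. Since $\|h'\|_1\le n^{1/4}$, we get $\|Eh'\|\le n^{-1/5}$. Next, fix $h$ with $\|h\|\le1$ and $\|h\|_\infty\le n^{-1/4}$. The function $h^TJh=\tr(AD_hBD_h)$ is $4n^{-1/4}$-Lipschitz in $V$, so $\mathbb{P}(|h^TEh|>n^{-1/5})\le2\exp(-cn^{11/10})$. The set of such $h$ has a $(1/n)$-net with at most $(3n)^n$ points. Hence $|h''^TEh''|\le2n^{-1/5}$ for all $h''$ simultaneously, and $\|E\|\le4n^{-1/5}$.
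\end{IEEEproof}

\subsection{Stability of the oracle weights}
\label{sec:index}

The behaviour near the oracle is decided by the index
\begin{equation}
\rho=\frac1{np}\Bigl(k^2+2\sum_{a,b}\kappa_{ab}\Bigr),\qquad\text{evaluated at }t=0 .
\end{equation}
On $\one^\perp$, the MM algorithm followed by centering is the map $\mathcal{T}(t)=t-(I_n-\Pi)\log(\psi(t)/\gamma)$.

\begin{theorem}
\label{th:local}
Assume~\eqref{eq:dims}. There is $\delta>0$, depending only on $\eps$, such that w.h.p.\ the following holds whenever $\lambda_k\ge(1+\eps)\lambda_{k+1}$ at $t=0$. Let $\mathcal{B}=\{t\perp\one:\|t\|_\infty\le\delta\}$.
\begin{enumerate}
\item If $\rho\ge1+\eps$, no local minimizer $R$ of $L$ has $t(R)\in\mathcal{B}$.
\item If $\rho\le1-\eps$, exactly one fixed point $\widehat R$ has $\hat t=t(\widehat R)\in\mathcal{B}$. It is a local minimizer of $L$, and $\|\hat t\|_\infty\le C\sqrt{\log n/n}$. For all $t\in\mathcal{B}$ and $j\geq0$, $\|\mathcal{T}^j(t)-\hat t\|_\infty\le C(1-\eps/2)^j$. The Jacobian of $\mathcal{T}$ at $\hat t$ is $\rho I+o(1)$ in operator norm.
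\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We condition on eigenvalues that satisfy~\eqref{eq:spec} and the gap assumption.

\emph{Derivatives at the oracle.} The vectors $\psi(0)/\gamma$ and $m(0)/\gamma$ are diagonals of matrices $VA_0V^H$ with $\|A_0\|\le C$. By~\eqref{eq:entries},
\begin{equation}
\psi_i(0)/\gamma=1+O(\sqrt{\log n/n}),\qquad m_i(0)/\gamma=1-k/p+O(\sqrt{\log n/n}).
\label{eq:psi0}
\end{equation}
Thus $mm^T/(\gamma(p-k))$ has entries $O(1/n)$ and is within $o(1)$ of a multiple of $\Pi$. Moreover,
\begin{equation*}
\frac{\kappa_{ab}}\gamma=\sum_{j\ge0}(1+\eps)^{-j}
\left[\Bigl(1-\frac{\bar\lambda}{\lambda_a}\Bigr)\Bigl(\frac{(1+\eps)\lambda_{k+1}}{\lambda_a}\Bigr)^j\right]
\left[\frac{\lambda_b}{\gamma\bar\lambda}\Bigl(\frac{\lambda_b}{\lambda_{k+1}}\Bigr)^j\right],
\end{equation*}
and both brackets lie in $[0,C]$. In particular $\rho\le Ck/n$. Let $A_j$ be the sum of the $v_av_a^H$ weighted by the first bracket, $B_j$ the sum of the $v_bv_b^H$ weighted by the second, and $P=\sum_av_av_a^H$. Then~\eqref{eq:hess} reads
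\begin{equation*}
\frac{\nabla^2\Phi(0)}\gamma=\frac{\diag(\psi)}\gamma-\frac{P\circ\bar P}\gamma-2\sum_{j\ge0}(1+\eps)^{-j}\,\Re(A_j\circ\bar B_j)-\frac{mm^T}{\gamma(p-k)} .
\end{equation*}
We apply proposition~\ref{prop:haar} to $(P,P)$ and to $(A_j,B_j)$ for $j\le n$. The remaining terms are exponentially small. It follows that $\nabla^2\Phi(0)/\gamma-(1-\rho)I_n$ is within $o(1)$ of a multiple of $\Pi$, which is identified by $\nabla^2\Phi\,\one=0$. Therefore
\begin{equation*}
E(t):=\nabla^2\Phi(t)/\gamma-(1-\rho)(I_n-\Pi)
\end{equation*}
satisfies $\|E(0)\|=o(1)$. By~\eqref{eq:entries}, the off-diagonal part of each row of $E(0)$ has norm at most $C/\sqrt n$. Hence
\begin{equation}
\|E(0)h\|_\infty\le o(1)\|h\|_\infty+C\|h\|/\sqrt n .
\label{eq:E0}
\end{equation}

\emph{Perturbation of the weights.} On the circle $|z|=(1+\eps/2)\lambda_{k+1}(0)$, both $(z-K)^{-1}$ and $K(z-K)^{-1}$ have norm at most $C$. We have
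\begin{equation*}
z-WK=\bigl[I_n-(W-I_n)K(z-K)^{-1}\bigr](z-K).
\end{equation*}
So, for \emph{complex} $t$ in a polydisc $\|t\|_\infty<\delta_0$ of constant radius, $(z-WK)^{-1}$ is holomorphic in $t$ and within $C\|t\|_\infty$ of $(z-K)^{-1}$. For real $t$ it has the same diagonal as $(z-K_t)^{-1}$. The eigenvalues of $K_t$ differ from those of $K$ by factors at most $e^{\|t\|_\infty}$, so the circle encloses exactly the $\lambda_b(t)$. Thus $1-\ell_i$ and $\sum_b\lambda_b|v_{ib}|^2$ are contour integrals of diagonal resolvent entries. They extend holomorphically and vary by at most $C\|t\|_\infty$. The same follows for $\gamma\bar\lambda$, which stays away from zero if $\delta_0$ is small.

Each $\psi_i/\gamma$ is therefore holomorphic and bounded by $C$ on the polydisc. Cauchy's estimate for its second derivatives gives $\|(E(t)-E(0))h\|_\infty\le C\|t\|_\infty\|h\|_\infty$ for real $t$ with $\|t\|_\infty\le\delta_0/2$. Since $E(t)-E(0)$ is symmetric, its operator norm is also at most $C\|t\|_\infty$. If $\delta$ is small, the Hessian at any point of $\mathcal{B}$ is thus negative definite on $\one^\perp$ in case 1 and positive definite in case 2. With proposition~\ref{prop:transfer}, this proves the first claim.

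\emph{Contraction.} Let $\|h\|_*=\|h\|_\infty+M\|h\|/\sqrt n$, where $M\ge1$. The derivative of $\mathcal{T}$ in a direction $h\perp\one$ is
\begin{equation*}
\mathrm{D}\mathcal{T}(t)h=h-(I_n-\Pi)\diag(\gamma/\psi)\bigl((1-\rho)h+E(t)h\bigr).
\end{equation*}
By~\eqref{eq:psi0}, \eqref{eq:E0} and the previous step,
\begin{equation*}
\|\mathrm{D}\mathcal{T}(t)h-\rho h\|_*\le\bigl(C/M+C\|t\|_\infty+o(1)\bigr)\|h\|_*,\qquad
\|\mathrm{D}\mathcal{T}(t)h-\rho h\|\le\bigl(C\|t\|_\infty+o(1)\bigr)\|h\|,
\end{equation*}
with $C$ independent of $M$. For a large constant $M$ and a small constant $\delta_1$, the map $\mathcal{T}$ is $(1-\eps/2)$-Lipschitz on $\{t\perp\one:\|t\|_*\le\delta_1\}$. It preserves this ball because $\|\mathcal{T}(0)\|_*\le C\sqrt{\log n/n}$. Since $\sum_i\psi_i=p$, the equation $\mathcal{T}(t)=t$ is equivalent to~\eqref{eq:fp}. Banach's fixed-point theorem and proposition~\ref{prop:transfer} give the second claim, with $\delta=\delta_1/(1+M)$.
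\end{IEEEproof}

\begin{corollary}
\label{cor:rho}
In regimes (S) and (W), w.h.p.\ $\lambda_k\ge(1+c)\lambda_{k+1}$ at $t=0$, and $\rho=n_\star/n+o(1)$.
\end{corollary}
\begin{IEEEproof}
In regime (S), \eqref{eq:spec} gives the gap and $\kappa_{ab}=(1+O(1/\omega))\lambda_b/\bar\lambda$. Hence $\sum_{a,b}\kappa_{ab}=(1+o(1))k(p-k)$. In regime (W), by~\cite{BS06}, almost surely $\lambda_{k+1}$ tends to $\lambda_+:=(1+\gamma_0^{-1/2})^2$ and $\lambda_k$ tends to $(1+\sigma_k)(1/\gamma_0+1/\sigma_k)>\lambda_+$. Both $\rho$ and $n_\star/n$ are then $O(k/n)$.
\end{IEEEproof}

\section{Localization of all local minimizers}
\label{sec:global}

We now show that every local minimizer has nearly equal weights, so that theorem~\ref{th:local} describes all of them. Throughout this section, $|\gamma-1|\ge\eps$.

\begin{definition}
A fixed point is admissible if $n>p$, or if $n<p$ and it is a local minimizer of $L$. It is scaled so that $\gamma\bar\lambda=1$.
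\end{definition}

At an admissible fixed point, let $P=\sum_av_av_a^H$, $Q=I_n-P$ and $N=QK_tQ$. Inequality~\eqref{eq:stable} holds, trivially so if $n>p$. Moreover,
\begin{equation}
\ell_i/\gamma+N_{ii}=1,\qquad\eps n\le\tr N\le n,\qquad\ell_i\le1-c .
\label{eq:adm}
\end{equation}
The first relation is~\eqref{eq:fp}, and the second follows from $\tr N=n(1-k/p)$. The third follows from $\ell_i\le\gamma$ if $n>p$ and from~\eqref{eq:stable} if $n<p$.

\subsection{Upper bound on the weights}

\begin{proposition}
\label{prop:upper}
On the event of proposition~\ref{prop:gauss}, every admissible fixed point has $\max_iw_i\le C$.
\end{proposition}
\begin{IEEEproof}
Let $B$ index the $r$ largest weights. The matrix $W^{-1/2}NW^{-1/2}$ is positive semi-definite and differs from $K$ by a matrix of rank $k$. Its principal submatrix on $B$ thus has at least $r-k$ eigenvalues larger than $c$. As $N_{ii}\le1$, we get $\sum_{i\in B}1/w_i\ge c(r-k)$, and so $w_j\le C$ for $j\notin B$.

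For $z\in\mathbb{C}^n$, proposition~\ref{prop:gauss} gives $c\|z_B\|\le\|Yz\|/\sqrt p+C\|z_{B^c}\|$. It follows that $K+W^{-1}\succeq cI_n$. Take $z=W^{1/2}Qe_i$. Then $z^HKz=N_{ii}\le1$, $z^HW^{-1}z\le1$ and $z_i=\sqrt{w_i}(1-\ell_i)$. Hence $cw_i(1-\ell_i)^2\le2$, and~\eqref{eq:adm} concludes.
\end{IEEEproof}

\subsection{Strong spikes}

When the spikes are strong, weighted principal component analysis is close to a weighted regression of $Z$ on $G$. We define
\begin{equation*}
P^\circ=W^{1/2}G^H(GWG^H)^{-1}GW^{1/2},\qquad Q^\circ=I_n-P^\circ,\qquad
K^{\mathrm z}=\tfrac1pW^{1/2}Z^HZW^{1/2},\qquad N^\circ=Q^\circ K^{\mathrm z}Q^\circ .
\end{equation*}

\begin{proposition}
\label{prop:lower}
In regime (S), w.h.p.\ every admissible fixed point has $\min_iw_i\ge c$ and $\|P-P^\circ\|+\|N-N^\circ\|\le C/\omega$.
\end{proposition}
\begin{IEEEproof}
The matrix $K^{\mathrm s}=K_t-K^{\mathrm z}$ has rank $k$. By Weyl's inequalities and proposition~\ref{prop:upper}, $\|N\|\le\|K^{\mathrm z}\|\le C$ and $\eps n\le\tr N\le\tr K^{\mathrm z}\le C\sum_iw_i$. Let $M=W^{1/2}QW^{1/2}$. Since $K\succeq\omega G^HG/n$ and $\tr(MK)=\tr N$,
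\begin{equation*}
\|M\|\le C_1,\qquad\tr M=\sum_iw_i(1-\ell_i)\ge c_1n,\qquad\tr(MW^{-1})\le n,\qquad\tr(MG^HG/n)\le n/\omega .
\end{equation*}

Set $\zeta=\min(\eps/2,c_1/(4C_1))$. Let $B$ index the $k+\lceil\zeta n\rceil$ largest weights and let $w_-=\min_{i\in B}w_i$. Let $\Pi_B$ be the orthogonal projector on the vectors of $\ker G$ supported in $B$, whose rank is $\lceil\zeta n\rceil$. For $z\in\mathbb{C}^n$, proposition~\ref{prop:gauss} gives $\|z_B-\Pi_Bz\|\le C(\|Gz\|/\sqrt n+\|z_{B^c}\|)$. Also $\|z_{B^c}\|^2\le w_-\,z^HW^{-1}z$. Hence
\begin{equation*}
I_n\preceq\Pi_B+C\bigl(G^HG/n+w_-W^{-1}\bigr).
\end{equation*}
Taking the trace against $M$ gives $c_1n\le c_1n/2+C(n/\omega+w_-n)$. So $w_-\ge c$, and $GWG^H\succeq w_-G_BG_B^H\succeq cnI_k$.

The nonzero eigenvalues of $K^{\mathrm s}$ are therefore at least $c\omega$, and its range is that of $P^\circ$. Since $K^{\mathrm s}Q=N-K^{\mathrm z}Q$ has norm at most $C$, we get $\|P^\circ Q\|\le C/\omega$. As $P$ and $P^\circ$ have the same rank, $\|P-P^\circ\|=\|P^\circ Q\|$. The bound on $N-N^\circ$ follows from $N=QK^{\mathrm z}Q+(QP^\circ)(K^{\mathrm s}Q)$.

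Finally, $P^\circ_{ii}\le Cw_i$ and $N^\circ_{ii}\le C\|W^{1/2}Q^\circ e_i\|^2\le C(w_i+P^\circ_{ii})$. Thus~\eqref{eq:adm} gives $1\le Cw_i+C/\omega$.
\end{IEEEproof}

Let $g_i$ be the $i$th column of $G$, and let $G_{(i)}$ be $G$ with this column set to zero. With $\Gamma_i=G_{(i)}WG_{(i)}^H$, define
\begin{equation*}
q_i=WG_{(i)}^H\Gamma_i^{-1}g_i,\qquad\alpha_i=g_i^H\Gamma_i^{-1}g_i=q_i^HW^{-1}q_i,\qquad\beta_i=\|Z(e_i-q_i)\|^2/p .
\end{equation*}
The Sherman--Morrison formula gives $W^{1/2}Q^\circ e_i=\sqrt{w_i}(e_i-q_i)/(1+w_i\alpha_i)$. Hence
\begin{equation}
P^\circ_{ii}=\frac{w_i\alpha_i}{1+w_i\alpha_i},\qquad N^\circ_{ii}=\frac{w_i\beta_i}{(1+w_i\alpha_i)^2}.
\label{eq:loo}
\end{equation}
The weights of a minimizer depend on the data, so $\alpha$ and $\beta$ must be controlled for all weights at once. For $h\in\mathbb{R}^n$, let $\sd(h)=\|(I_n-\Pi)h\|/\sqrt n$.

\begin{proposition}
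\label{prop:uniform}
Fix $0<c_0<C_0$, on which the constants below may depend. W.h.p., for all $w\in[c_0,C_0]^n$, the $\alpha_i$ and $\beta_i$ are bounded by $C$, and
\begin{gather}
\sd(\alpha)+\sd(\beta)=o(1),\label{eq:avg}\\
\max_{i,j}\bigl(|\alpha_i-\alpha_j|+|\beta_i-\beta_j|\bigr)\le C\sqrt{\sd(w)}+o(1).\label{eq:max}
\end{gather}
\end{proposition}
\begin{IEEEproof}
Let $\Omega$ be the set of $Y$ such that $\|G\|\le C\sqrt n$, $\|Z\|\le C\sqrt p$ and $G_{(i)}G_{(i)}^H\succeq cnI_k$ for all $i$. It holds w.h.p.\ by proposition~\ref{prop:gauss}. On $\Omega$, the quantities $\alpha_i$, $\beta_i$ and $\|q_i\|$ are bounded. Fix $\eta\in(0,1)$.

\emph{Deterministic weights.} Both $\alpha_i$ and $\|q_i\|^2$ have the form $g_i^HA_ig_i$, where $A_i$ is independent of $g_i$ and $\|A_i\|\le C/n$ on $\Omega$. By Bernstein's inequality~\cite[section 2.8]{V18},
\begin{equation*}
\mathbb{P}\bigl(\|A_i\|\le C/n,\ |g_i^HA_ig_i-\tr A_i|>\eta\bigr)\le2e^{-c\eta^2n}.
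\end{equation*}
Since $A_i-A_j$ has rank at most six, $|\tr A_i-\tr A_j|\le C/n$ on $\Omega$. Given $G$, the variable $p\beta_i/(1+\|q_i\|^2)$ has a Gamma law of shape $p-k$. So, for deterministic $w$, the left side of~\eqref{eq:max} tends to zero in probability, at a rate that does not depend on $w$.

\emph{Proof of~\eqref{eq:avg}.} The matrices $P^\circ$ and $N^\circ$ are fixed polynomials in $W^{1/2}$, $G/\sqrt n$, $Z/\sqrt p$, their adjoints, and $(GWG^H/n)^{-1}$. All these factors have bounded norm on $\Omega$. By telescoping and the resolvent identity, $P^\circ$ and $N^\circ$ are $(C/\sqrt n)$-Lipschitz functions of $Y\in\Omega$ for the Frobenius norm. On $\Omega$, \eqref{eq:loo} expresses $(\alpha_i,\beta_i)$ as a Lipschitz function of $(w_i,P^\circ_{ii},N^\circ_{ii})$. Therefore $f_w=\sd(\alpha)+\sd(\beta)$ is $(C/n)$-Lipschitz in $Y\in\Omega$. In the same way it is $C$-Lipschitz in $w$ for the sup norm.

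By the first step, $\Omega\cap\{f_w\le\eta\}$ has probability at least $1/2$ for large $n$. Any point of $\Omega\cap\{f_w>2\eta\}$ is at distance at least $c\eta n$ from this set. Gaussian isoperimetry~\cite[section 5.2]{V18} gives
\begin{equation*}
\mathbb{P}\bigl(\Omega\cap\{f_w>2\eta\}\bigr)\le e^{-c\eta^2n^2}.
\end{equation*}
The cube $[c_0,C_0]^n$ has an $\eta$-net for the sup norm with $(C/\eta)^n$ points. A union bound gives $\sup_wf_w\le C\eta$ w.h.p., and $\eta$ is arbitrary.

\emph{Proof of~\eqref{eq:max}.} Let $q_i^0,\alpha_i^0,\beta_i^0$ be the values at $w=\one$, and let $\bar w$ be the mean of $w$. The vector $q_i^0$ is unitarily invariant in $e_i^\perp$. By~\eqref{eq:l4}, w.h.p.\ $\|q_i^0\|_4\le Cn^{-1/4}$ for all $i$. H\"older's inequality then gives
\begin{equation*}
\|(W^{-1}-\bar w^{-1}I_n)q_i^0\|\le C\sqrt{\sd(w)} .
\end{equation*}
The vector $d=q_i^0-q_i$ lies in $\ker G_{(i)}$, so it is orthogonal to $q_i^0$ and to $W^{-1}q_i$. Thus $d^HW^{-1}d=d^H(W^{-1}-\bar w^{-1}I_n)q_i^0$, and $\|d\|\le C\sqrt{\sd(w)}$. It follows that $\alpha_i$ and $\beta_i$ are within $C\sqrt{\sd(w)}$ of $\alpha_i^0/\bar w$ and $\beta_i^0$. The first step with $w=\one$ concludes.
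\end{IEEEproof}

\begin{proposition}
\label{prop:strong}
In regime (S), w.h.p.\ every admissible fixed point has $\max_{i,j}w_i/w_j=1+o(1)$.
\end{proposition}
\begin{IEEEproof}
By propositions~\ref{prop:upper} and~\ref{prop:lower}, $w$ lies in a fixed cube and $P^\circ_{ii}/\gamma+N^\circ_{ii}=1+o(1)$. Let $\vartheta=1-1/\gamma$. With~\eqref{eq:loo}, this equation and~\eqref{eq:stable} become
\begin{equation*}
\frac1{w_i}+\vartheta\alpha_i^2w_i=\beta_i+\Bigl(\frac1\gamma-2\Bigr)\alpha_i+o(1),\qquad\vartheta\alpha_i^2\le\frac1{w_i^2}+o(1).
\end{equation*}
Let $w_i\ge w_j$. Subtracting the equations for $i$ and $j$ and using the inequality for $i$, we get
\begin{equation*}
\frac{(w_i-w_j)^2}{w_i^2w_j}\le(w_i-w_j)\Bigl(\frac1{w_iw_j}-\vartheta\alpha_i^2\Bigr)+o(1)\le C\bigl(|\alpha_i-\alpha_j|+|\beta_i-\beta_j|\bigr)+o(1).
\end{equation*}
Averaging over all pairs and using~\eqref{eq:avg} gives $\sd(w)=o(1)$. By~\eqref{eq:max}, the right side is then $o(1)$ for every pair.
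\end{IEEEproof}

\subsection{Weak spikes}

When the spikes are bounded, a single heavily weighted sample may create one of the $k$ leading eigenvalues. We show that this cannot happen at an admissible fixed point.

\begin{proposition}
\label{prop:weak}
In regime (W), w.h.p.\ every admissible fixed point has $\max_i|w_i-1|=o(1)$.
\end{proposition}
\begin{IEEEproof}
Let $y=1/\gamma_0$. We take $Y$ to be a corner of an infinite Gaussian array and argue almost surely. The norm of $K$ is bounded and its spectral distribution tends to the Marchenko--Pastur law $\nu_0$ of ratio $y$~\cite[chapter 3]{BS10}. The transform $\varphi_0(z)=\int(z-\lambda)^{-1}d\nu_0$ is given for $z>\lambda_+$ by
\begin{equation*}
\varphi_0(z)=\frac1{\xi+y},\qquad z=(1+\xi)(1+y/\xi),\quad\xi>\sqrt y .
\end{equation*}
By the Borel--Cantelli lemma, for large $n$ the event of proposition~\ref{prop:gauss} holds, and so does~\eqref{eq:entries} for each fixed power of $K/\|K\|$. In particular $(K^j)_{ii}\to\int\lambda^jd\nu_0$ uniformly in $i$.

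By~\eqref{eq:adm},
\begin{equation}
w_iK_{ii}=1+\sum_a(\lambda_a-1/\gamma)|v_{ia}|^2 .
\label{eq:weak}
\end{equation}
Here $K_{ii}=1+o(1)$, and $1/\gamma=\bar\lambda\le\lambda_a\le C$ by proposition~\ref{prop:upper}. Hence $w_i\ge1-o(1)$ and $\|w-\one\|_1=o(n)$. The lower bound on the weights and the limit of $\lambda_k(K)$ give $\lambda_k(K_t)\ge\lambda_++c$. Suppose the claim fails. Along a subsequence there are then admissible fixed points and indices $i=i(n)$ with $w_i\to1+u$, where $u>0$.

\emph{The spectral measure at $e_i$.} Let $W'=I_n+(w_i-1)e_ie_i^T$. For fixed $j$, the vector $K(W'K)^je_i$ is a bounded linear combination of the $K^le_i$ with $l\le j+1$. By H\"older's inequality and~\eqref{eq:entries}, its image under $W-W'$ has norm at most $C_j\|w-\one\|_4n^{-1/4}=o(1)$. Telescoping gives $(K_t^j)_{ii}=((W'K)^j)_{ii}+o(1)$.

By the Schur complement formula, replacing $K$ with $W'K$ multiplies $z-1/[(z-K)^{-1}]_{ii}$ by $w_i$. Therefore $\sum_j|v_{ij}|^2\delta_{\lambda_j}$ converges to a measure $\nu_u$ whose transform satisfies $z-1/\varphi_u=(1+u)(z-1/\varphi_0)$. Equivalently,
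\begin{equation}
\int\frac\lambda{z-\lambda}\,d\nu_u=\frac{1+u}{\xi-u}.
\label{eq:nu}
\end{equation}
Thus $\nu_u$ has no mass above $\lambda_+$ if $u\le\sqrt y$. If $u>\sqrt y$, its mass above $\lambda_+$ is a single atom. Since $z-\mu=(\xi-u)(1-y/(\xi u))$ for $\mu=(1+u)(1+y/u)$, this atom is at $\mu$. The residue and the regular part of~\eqref{eq:nu} at $\mu$ give
\begin{equation*}
\pi:=\nu_u(\{\mu\})=\frac{u^2-y}{u(u+y)},\qquad
\mathcal{I}:=\int_{\lambda\ne\mu}\frac\lambda{\mu-\lambda}\,d\nu_u=\frac{(1+u)y}{u(u^2-y)} .
\end{equation*}

\emph{First-order condition.} Along a further subsequence, $\sum_a|v_{ia}|^2\delta_{\lambda_a}$ converges to a measure dominated by $\nu_u$ and supported above $\lambda_+$. By~\eqref{eq:weak} this limit is nonzero. So $u>\sqrt y$, the limit is $\ell\delta_\mu$ with $0<\ell\le\pi$, and $u=\ell(\mu-y)$. Consequently
\begin{equation}
\chi(u):=1+u-\pi(\mu-y)=1+\frac y{u^2}-\frac{(1-y)u}{u+y}
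\label{eq:chi}
\end{equation}
is at most one. This is impossible if $y>1$.

\emph{Second-order condition.} If $y<1$, the fixed points are local minimizers and~\eqref{eq:diag} holds. We divide it by $\gamma$ and pass to the limit. By lower semicontinuity,
\begin{equation*}
1\ge y\ell^2+2\ell(\mu-y)\int\frac\lambda{|\mu-\lambda|}\,d(\nu_u-\ell\delta_\mu).
\end{equation*}
The integral is infinite unless $\ell=\pi$. Hence $\chi(u)=1$ and $1\ge y\pi^2+2\pi(\mu-y)\mathcal{I}$. Differentiating the explicit formulas in $u$ gives $(1+u)\mu'=\pi\mu$ and $(1+u)\pi'=\pi(1-\pi+2\mathcal{I})$. Therefore
\begin{equation*}
(1+u)\chi'(u)=\chi(u)-y\pi^2-2\pi(\mu-y)\mathcal{I}\ge0 .
\end{equation*}
But the last expression in~\eqref{eq:chi} has a strictly negative derivative when $y<1$. This contradiction completes the proof.
\end{IEEEproof}

\section{Uniqueness, convergence and performance}

\subsection{Main result}

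\begin{theorem}
\label{th:main}
Consider the model of section~\ref{sec:model} in regime (S) or (W), with
\begin{equation*}
n\ge(1+\eps)\,\frac{2pk-k^2}p\qquad\text{and}\qquad|p/n-1|\ge\eps .
\end{equation*}
With probability tending to one, the following statements hold for all textures.
\begin{enumerate}
\item Up to scale, $L$ has exactly one local minimizer $\widehat R$ on $\mathcal{S}$. Its low-rank part has rank $k$, and its weights satisfy $\max_{i,j}w_i\tau_i/(w_j\tau_j)\le1+C\sqrt{\log n/n}$.
\item If $n<p$, the MM algorithm started from the weights $w_i=[(X^HX)^{-1}]_{ii}$ converges to $\widehat R$. After $j$ steps, the error on the centered logarithms of the weights is at most $Ce^{-cj}$ in sup norm.
\item If $n>p$, then $\widehat R$ is the only fixed point and the global minimizer, and the MM algorithm converges to it from every starting point.
\item In both cases the convergence is linear, with asymptotic rate $n_\star/n+o(1)$.
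\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By corollary~\ref{cor:rho}, case 2 of theorem~\ref{th:local} applies with a smaller $\eps$. It provides the local minimizer $\widehat R$, the bound on its weights and the rate. The rank is $k$ because $\hat t$ is gapped. By proposition~\ref{prop:strong} or~\ref{prop:weak}, every admissible fixed point can be rescaled so that $t(R)\in\mathcal{B}$. It is then equal to $\widehat R$. Every local minimizer is admissible by proposition~\ref{prop:transfer}, which proves the first claim.

Let $n<p$. Multiplying $x_i$ by $\sqrt{\tau_i}$ divides $[(X^HX)^{-1}]_{ii}$ by $\tau_i$, so we may use the normalization~\eqref{eq:K}. By proposition~\ref{prop:gauss} and~\eqref{eq:spec}, $\|K^{-1}\|\le C$ and $\langle K^{-1}\rangle\ge c$. By~\eqref{eq:entries}, the initial weights equal $(1+o(1))\langle K^{-1}\rangle$. Their centered logarithms lie in $\mathcal{B}$, and the second claim follows.

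Let $n>p$. Almost surely, any $p$ samples are linearly independent. The sublevel sets of $L$ in $\{R\succ0:\tr R=1\}$ are then compact~\cite{KT88,AMR05}. As $\mathcal{S}$ is closed in the positive definite cone, a global minimizer exists, and it must be $\widehat R$. The normalized MM iterates $R^{(j)}$ satisfy
\begin{equation*}
F\bigl(R^{(j+1)},t(R^{(j+1)})\bigr)\le\Phi\bigl(t(R^{(j)})\bigr)\le F\bigl(R^{(j)},t(R^{(j)})\bigr).
\end{equation*}
So they stay in a compact set, and the three terms have the same limit. By continuity, any limit point $R$ satisfies $F(R,t(R))=\Phi(t(R))$. It is thus a fixed point, hence admissible, hence equal to $\widehat R$.
\end{IEEEproof}

Together, theorems~\ref{th:det} and~\ref{th:main} show that for strong spikes the number of local minimizers jumps from zero to one as $np$ crosses $2pk-k^2$.

\subsection{Subspace estimation error}

Let $\Theta$ be the diagonal matrix of principal angles between the span of $U$ and the principal subspace of $\widehat R$. For Gaussian data, the intrinsic Cram\'er-Rao bound of~\cite{S05,BBGRP21} on $\|\Theta\|_F^2$, derived with curvature terms neglected, is
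\begin{equation*}
\mathrm{CRB}=\frac{p-k}n\sum_{a=1}^k\frac{1+\sigma_a}{\sigma_a^2}.
\end{equation*}

\begin{corollary}
\label{cor:crb}
Under the assumptions of theorem~\ref{th:main} in regime (S), w.h.p.\ $\|\Theta\|_F^2=(1+o(1))\frac n{n-k}\,\mathrm{CRB}$.
\end{corollary}
\begin{IEEEproof}
The principal subspace of $\widehat R$ is $X\mathcal{E}$, where $\mathcal{E}$ is the range of $W^{1/2}P$. By propositions~\ref{prop:lower} and~\ref{prop:strong}, the angles between $\mathcal{E}$ and the range of $G^H$ are $o(1)$. So $G$ has a right inverse $J$ with range $\mathcal{E}$, and $\|J-G^\dagger\|=o(n^{-1/2})$, where $G^\dagger=G^H(GG^H)^{-1}$. The subspace $X\mathcal{E}$ is the graph of $T=ZJ(I_k+\Sigma)^{-1/2}$, whose nonzero singular values are the tangents of the nonzero principal angles. Since $\|T\|^2\le C/\omega$, we have $\|\Theta\|_F=(1+o(1))\|T\|_F$.

Each $\|ZG^\dagger e_a\|^2$ is a ratio of independent Gamma variables of shapes $p-k$ and $n-k+1$. W.h.p.\ it equals $(1+o(1))(p-k)/(n-k)$ for all $a$. As $\|Z(J-G^\dagger)\|=o(\sqrt{p/n})$, the same is true of $\|ZJe_a\|^2$. Hence $\|T\|_F^2=(1+o(1))\frac{p-k}{n-k}\sum_a(1+\sigma_a)^{-1}$, and the result follows from $\sigma_k\ge\eps\omega\to\infty$.
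\end{IEEEproof}

\section{Conclusions and perspectives}

With fewer samples than dimensions, the low-rank structured Tyler's estimator cannot be defined by global minimization. It has no meaning as a local minimizer either until $np$ exceeds the dimension of the parameter manifold. Beyond this threshold, in the two regimes studied, it is the unique local minimizer, it needs no regularization, and the MM algorithm computes it at a linear rate.

Some cases remain open. When $n/p\to1$, or when the rank grows while $n\sigma_k/p$ stays bounded, theorem~\ref{th:local} still decides existence near the oracle under its gap condition, but we do not prove uniqueness on the whole parameter space. Moreover, apart from theorem~\ref{th:det}, the threshold results are asymptotic and give no explicit guarantee in small dimensions.

\end{document}
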